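# The exact range of step lengths for the nonlinear Jacobi algorithm on partially separable convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the fixed step lengths, one for each variable component, for which the Jacobi algorithm with exact subproblem solutions converges on every problem over a Cartesian product of closed convex sets whose objective is a sum of differentiable, strongly convex terms with a given coupling pattern. The criterion is explicit and contains no curvature constants. If the largest term involves $\omega$ components, a common step length is safe if and only if it is at most $1/(\omega-1)$; the classical averaging argument gives $1/\omega$. With individual step lengths the safe set is in general not monotone: shortening one step can make a convergent algorithm cycle. The counterexamples are smooth, and their dimension may depend on the step lengths. For merely convex terms and a nonempty, bounded solution set, an explicit average of the iterates converges in value under the same criterion, except for unit steps with pairwise coupling. Convergence rates are included.

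**Keywords:** Cartesian product sets, Jacobi algorithm, cost approximation, partial separability, step length rules, periodic orbits

## 1. Introduction

The simplest way to put several processors to work on a problem with independent constraints is to let each one minimize the objective over its own variables. The corrections are computed in ignorance of one another, so they may overshoot and must be damped. A line search finds a suitable damping, but it requires global coordination. A fixed step length does not, but the usual bounds on it involve curvature constants that are seldom known.

Patriksson [8] treats this Jacobi algorithm as an instance of synchronized parallel cost approximation. He relates the feasible step lengths to the degree of parallelism and to the coupling between the components. His bounds are sufficient conditions, and he gives the components individual step lengths only in the sequential algorithm. This suggests the following question. Suppose that each component in the *parallel* algorithm has its own fixed step length, and that we know only which components occur together in the convex terms of the objective. Exactly which step lengths are safe?

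### 1.1. The problem under study

Let $\mathcal C$ be a finite index set, and let $X=\prod_{i\in\mathcal C}X_i$, where each $X_i\subseteq\Re^{n_i}$ is nonempty, closed and convex. A *coupling pattern* is a family $\mathcal S$ of subsets of $\mathcal C$, each with at least two elements, which covers $\mathcal C$ and is connected as a hypergraph. (Terms in one component can be absorbed into other terms, and a disconnected problem splits into independent ones.) We consider

[PSP]

$$\underset{x\in X}{\text{minimize}}\ f(x)=\sum_{S\in\mathcal S}f_S(x_S),$$

where $x_S=(x_i)_{i\in S}$ and each $f_S$ is convex and in $C^1$ on its whole space. The solution set is denoted by $\Omega$ and the optimal value by $f^*$. We put

$$\omega=\max_{S\in\mathcal S}|S|,\qquad \omega_i=\max_{S\ni i}|S|.$$

A problem without special structure has $\mathcal S=\{\mathcal C\}$. In traffic assignment [8, Sec. 1.1], each link contributes a term, and $S$ consists of the commodities that can use the link.

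We write $f_S(x)$ for $f_S(x_S)$ and pad its gradient with zeros. A term is called *strongly convex* if it is so as a function of $x_S$. As in [8], $i_-$ and $i_+$ denote the indices below and above $i$. We use the convention $0^0=1$.

### 1.2. The damped Jacobi algorithm

Fix step lengths $\ell_i\in(0,1]$, $i\in\mathcal C$. The algorithm is given in Table 1. Its subproblems are those of the cost approximating mapping (27) in [8].

*Table 1.* The damped Jacobi algorithm

0. (*Initialization*): Choose $x^0\in X$, and let $t=0$.
1. (*Subproblems*): For each $i\in\mathcal C$, find a minimizer $y_i^t$ of $f(x^t_{i_-},\cdot,x^t_{i_+})$ over $X_i$. Let $d_i^t=y_i^t-x_i^t$.
2. (*Update*): Let $x_i^{t+1}=x_i^t+\ell_id_i^t$ for each $i$. Increase $t$ by one and go to Step 1.

We call $z^{i,t}=(x^t_{i_-},y_i^t,x^t_{i_+})$ a *trial point*. For $i\in S\in\mathcal S$, define

$$\sigma_S=\sum_{j\in S}\ell_j,\qquad \lambda_{iS}=\sigma_S-\ell_i,\qquad \lambda_i=\max_{S\ni i}\lambda_{iS}.$$

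Thus $\lambda_{iS}>0$ is the total step length of the partners of $i$ in the term $S$.

**Definition 1** (Admissible step lengths) *The step lengths are* admissible *if, for each $i$ and all $S,T\in\mathcal S$ containing $i$,*

(A1) $\lambda_{iS}\le1$;

(A2) $\lambda_{iS}=\lambda_{iT}$ *or* $\ell_i+\lambda_{iS}+\lambda_{iT}\le2$.

THEOREM 1 (The exact range of step lengths) *For a given coupling pattern and given step lengths, the following are equivalent.*

(a) *The step lengths are admissible.*

(b) *For all dimensions $n_i$, all sets $X_i$, all strongly convex terms $f_S$ and all $x^0\in X$, the sequence $\{x^t\}$ converges to the solution of* [PSP].

(c) *The algorithm has no nonconstant periodic orbit on any unconstrained problem whose terms are strongly convex and in $C^\infty$, with Lipschitz continuous gradients.*

### 1.3. Scope and preview

Convergence of the undamped algorithm is classically obtained from a contraction assumption [1, Prop. 3.3.10]. Damping or regularization removes this assumption, with parameters that depend on curvature constants or with diminishing steps [3, 13]. Schemes of block Jacobi type for graph-structured objectives are analyzed in [4].

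The standard condition without curvature constants is

$$\sigma_S\le1,\qquad S\in\mathcal S. \tag{1}$$

Under (1), Jensen's inequality applied to each term gives

$$f(x^{t+1})-f(x^t)\le\sum_i\ell_i[f(z^{i,t})-f(x^t)].$$

Averaging of this kind underlies parallel variable distribution and subspace correction [5, 14], and its sparse forms appear in [2, 9]. The constant $1/(\omega-1)$ occurs in Ruszczyński's analysis of diagonal quadratic approximation [12] (see also [15]), where the coupling terms are quadratic. For pairwise terms and unit steps, a doubling of the variables turns the Jacobi algorithm into a sequential one [6, 11]; we use that idea in Section 2.5. We know of no earlier necessary and sufficient condition for general convex terms, nor of an earlier form of (A2).

Beyond (1), the value $f(x^t)$ need not decrease. We instead compare each subproblem solution with a lagging copy of its own component, and show that the resulting point is an average of earlier trial points. The weights depend on the term, but they have a common stationary measure, and this yields a merit function. The use of nonnegative convolution weights is reminiscent of Zames–Falb multipliers [17]. The counterexamples follow the strategy of prescribing a cycle and interpolating a function [7, 16].

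Section 2 proves that (a) implies (b), and treats merely convex terms. Section 3 proves that (c) implies (a). Since (b) clearly implies (c), this establishes Theorem 1. Section 4 discusses the shape of the admissible set, and Section 5 the limits of the analysis.

## 2. Convergence under admissible step lengths

Throughout this section the step lengths are admissible. For $t<0$ we put $x^t=y^t=z^{i,t}=x^0$ and $d^t=0$.

### 2.1. An averaging identity

Define the *lagging copy* $u^t$ and the *averaged iterate* $\bar x^t$ by $u^0=x^0$ and

$$u_i^{t+1}=(1-\lambda_i)u_i^t+\lambda_ix_i^t,\qquad \bar x_i^t=\frac{\lambda_ix_i^t+\ell_iu_i^t}{\lambda_i+\ell_i}. \tag{2}$$

Both lie in $X$, by (A1). Let

$$v^{i,t}=(x^t_{i_-},u_i^t,x^t_{i_+}),\qquad w_i=\frac{\ell_i\lambda_i}{\ell_i+\lambda_i}.$$

For $i\in S$, define $h_k=h_k^{iS}$ by

$$h_0=1,\qquad h_{k+1}=(1-\sigma_S)h_k+\ell_i(1-\lambda_i)^k, \tag{3}$$

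and introduce, for $k\ge0$, the weights

$$\alpha^{iS}_{jk}=\ell_jh_k\quad(j\in S\setminus\{i\}),\qquad \alpha^{iS}_{ik}=\ell_i[h_k-(1-\lambda_i)^k].$$

LEMMA 1 (Properties of the weights) *Let $i\in S\in\mathcal S$.*

(a) *The weights $\alpha^{iS}_{jk}$ are nonnegative, decay geometrically in $k$, and satisfy $\sum_{j\in S}\alpha_{jk}^{iS}=h_k-h_{k+1}$. Their total is one.*

(b) *For $t\ge0$,* $\;v_S^{i,t}=\sum_{j\in S}\sum_{k\ge0}\alpha^{iS}_{jk}z_S^{j,t-1-k}$.

(c) $w_i\sum_kh_k^{iS}=\ell_i/\sigma_S$. *Moreover,* $\sum_{i\in S}w_i\sum_k\alpha^{iS}_{jk}=w_j$ *for each $j\in S$.*

**Proof:** (a) Put $\rho=1-\lambda_i\in[0,1)$, $b=1-\sigma_S<1$ and $\gamma_k=h_k-\rho^k$. By (3), $\gamma_0=0$ and $\gamma_{k+1}=b\gamma_k+(\lambda_i-\lambda_{iS})\rho^k$, so that

$$\gamma_k=(\lambda_i-\lambda_{iS})\sum_{s=0}^{k-1}b^s\rho^{k-1-s}.$$

If $\lambda_{iS}=\lambda_i$, this vanishes. Otherwise (A2) gives $b+\rho=2-\ell_i-\lambda_{iS}-\lambda_i\ge0$. The sum then either has nonnegative terms, or is alternating with a nonnegative first term and nonincreasing moduli. Hence $\gamma_k\ge0$, and $\gamma_k$ decays geometrically since $|b|<1$. Finally, $\sum_j\alpha^{iS}_{jk}=\sigma_Sh_k-\ell_i\rho^k=h_k-h_{k+1}$, which telescopes to one.

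(b) Induction gives

$$x_j^t=x_j^0+\ell_j\sum_{k\ge0}d_j^{t-1-k},\qquad u_i^t=x_i^0+\ell_i\sum_{k\ge0}(1-\rho^k)d_i^{t-1-k}.$$

Expand the right-hand side of (b) in the same way. The vector $d_j^{t-1-k}$ occurs with coefficient one in $z^{j,t-1-k}$. It occurs with coefficient $\ell_j$ in all later trial points, whose total weight is $1-h_k$. Its total coefficient is therefore $\alpha^{iS}_{jk}+\ell_j(1-h_k)$. This equals $\ell_j$ for $j\ne i$ and $\ell_i(1-\rho^k)$ for $j=i$, as required.

(c) Summing (3) gives $\sigma_S\sum_kh_k=1+\ell_i/\lambda_i$, which is the first claim. The matrix $P_{ij}=\sum_k\alpha^{iS}_{jk}$ has row sums one. For $i\ne j$, the number $w_iP_{ij}=\ell_i\ell_j/\sigma_S$ is symmetric in $i$ and $j$. Hence $\sum_iw_iP_{ij}=w_j\sum_iP_{ji}=w_j$. ■

### 2.2. A merit function

For $j\in S$, put $c^S_{jk}=\sum_{i\in S}w_i\sum_{k'\ge k}\alpha^{iS}_{jk'}$. By Lemma 1, these numbers are nonnegative and decay geometrically, $c^S_{j0}=w_j$, and

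$$\sum_{j\in S}\sum_kc^S_{jk}=\sum_{i\in S}w_i\sum_kh_k^{iS}=1.$$

For a function $\phi$ of $x_S$, define the average

$$M_t^S(\phi)=\sum_{j\in S}\sum_{k\ge0}c^S_{jk}\,\phi(z^{j,t-1-k}).$$

A shift of the index $k$ gives

$$M^S_{t+1}(\phi)-M^S_t(\phi)=\sum_{i\in S}w_i\Big[\phi(z^{i,t})-\sum_{j,k}\alpha^{iS}_{jk}\phi(z^{j,t-1-k})\Big]. \tag{4}$$

Our merit function is $V_t=\sum_SM_t^S(f_S)$. We let $\Delta_t=V_t-V_{t+1}$ and

$$D_S(a,b)=f_S(a)-f_S(b)-\nabla f_S(b)^{\rm T}(a-b)\ge0.$$

LEMMA 2 (Descent of the merit function) *For $t\ge0$:*

(a) *The barycenter of $M_t^S$ is $\bar x_S^t$. Hence $f(\bar x^t)\le V_t$; also, $V_0=f(x^0)$.*

(b) $\displaystyle\Delta_t\ge\sum_iw_i\sum_{S\ni i}\Big[D_S(v^{i,t},z^{i,t})+\sum_{j,k}\alpha^{iS}_{jk}D_S(z^{j,t-1-k},v^{i,t})\Big]\ge0.$

**Proof:** (a) Take $\phi(x)=x_j$ in (4). By Lemma 1.b, the right-hand side is $w_j(y_j^t-u_j^t)$. By (2), this is also $\bar x_j^{t+1}-\bar x_j^t$. At $t=0$, both the barycenter and $\bar x_S^0$ equal $x_S^0$. Jensen's inequality completes the proof.

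(b) By Lemma 1.b,

$$\sum_{j,k}\alpha^{iS}_{jk}f_S(z^{j,t-1-k})=f_S(v^{i,t})+\sum_{j,k}\alpha^{iS}_{jk}D_S(z^{j,t-1-k},v^{i,t}).$$

Since $v^{i,t}$ and $z^{i,t}$ differ only in component $i$,

$$\sum_{S\ni i}[f_S(v^{i,t})-f_S(z^{i,t})]=\sum_{S\ni i}D_S(v^{i,t},z^{i,t})+\nabla_if(z^{i,t})^{\rm T}(u_i^t-y_i^t).$$

The last term is nonnegative by the optimality of $y_i^t$. Insert these relations into (4) with $\phi=f_S$, and sum over $S$. ■

### 2.3. Convergence of the damped algorithm

We call the case where $\omega=2$ and all $\ell_i=1$ the *undamped pairwise case*.

THEOREM 2 (Convergence for convex terms) *Let the step lengths be admissible, and exclude the undamped pairwise case. Assume that $\Omega$ is nonempty and bounded. Then the subproblems have solutions. For any choice of them, $\{x^t\}$ is bounded and $f(\bar x^t)\to f^*$. If $\Omega=\{x^*\}$, then $x^t\to x^*$.*

**Proof:** Suppose that $\ell_i=\lambda_{iS}=1$ for some $i\in S$. For $j\in S\setminus\{i\}$, (A1) gives $2-\ell_j\le1$, so $S$ is a pair with unit steps. Any other $T\ni i$ has $\lambda_{iT}=1$ by (A2), and is therefore such a pair as well. By connectedness we are in the excluded case. Consequently, $\ell_i+\lambda_i<2$ for all $i$, and each pair in $\mathcal S$ has a member with step length less than one.

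All lower level sets of $f$ on $X$ are bounded [10, Cor. 8.7.1]. Hence the subproblems have solutions and, by Lemma 2, $\{\bar x^t\}$ is bounded. From (2),

$$u_i^{t+1}=(1-\ell_i-\lambda_i)u_i^t+(\ell_i+\lambda_i)\bar x_i^t,\qquad|1-\ell_i-\lambda_i|<1. \tag{5}$$

Thus $\{u^t\}$ is bounded, and so are $\{x^t\}$ and $\{y^t\}$. Below, $K>0$ and $\theta\in(0,1)$ denote constants independent of $t$, and $K$ may change from line to line. Put $E_t=V_t-f^*$. This sequence is nonnegative and nonincreasing, so $\Delta_t\to0$.

We first show that the gradients of each term at neighbouring trial points approach each other. With $g=\nabla f_S(a)-\nabla f_S(b)$ and $\tau\in(0,1]$,

$$0\le D_S(a-\tau g,b)=D_S(a,b)-\tau\|g\|^2+D_S(a-\tau g,a). \tag{6}$$

On bounded sets the last term is $o(\tau)$ uniformly, so $D_S(a,b)\to0$ implies $g\to0$. Write $G^S_{i,t}=\nabla f_S(z^{i,t})$ and

$$\varepsilon_t=\max_S\max_{i,j\in S}\|G^S_{i,t}-G^S_{j,t-1}\|.$$

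For $i\ne j$ we have $\alpha^{iS}_{j0}=\ell_j>0$. Passing through $v^{i,t}$, Lemma 2.b and (6) then control $G^S_{i,t}-G^S_{j,t-1}$ in terms of $\Delta_t$. There are two cases for equal indices.

- If $S$ has three distinct members $i,j,l$, use the chain $(i,t),(j,t-1),(l,t),(i,t-1)$.
- If $S=\{i,j\}$ with $\ell_j<1$, then $\alpha^{iS}_{j1}=\ell_j(1-\ell_j)>0$, so $\Delta_{t+1}$ controls $G^S_{i,t+1}-G^S_{j,t-1}$. Use the chain $(j,t),(i,t+1),(j,t-1)$, and then the chain $(i,t),(j,t-1),(j,t),(i,t-1)$.

It follows that $\varepsilon_t\to0$.

Next, fix $x^*\in\Omega$ and $t\ge1$. Let

$$r_s=\max_S\max_{j\in S}\|z_S^{j,s}-x_S^*\|,\qquad\eta_k=\varepsilon_{t-1}+\dots+\varepsilon_{t-1-k}.$$

For each $S$, let $p^S$ be one of the vectors $G^S_{j,t-1}$, $j\in S$, and put $p=\sum_Sp^S$. For $s=t-1-k\ge0$ and $j\in S$ we have $\|G^S_{j,s}-p^S\|\le2\eta_k$. Convexity therefore gives

$$f_S(z^{j,s})-f_S(x^*)\le(p^S)^{\rm T}(z^{j,s}-x^*)+2\eta_kr_s.$$

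For $s<0$ the same holds with $K$ in place of the last term. Averaging with $M_t^S$, summing over $S$ and using Lemma 2.a,

$$E_t\le p^{\rm T}(\bar x^t-x^*)+K\theta^t+K\sum_{k<t}\theta^k\eta_kr_{t-1-k}.$$

By the update rule and (2), $\bar x_j^t$ is a convex combination of the points $y_j^{t-1-k}$, $k\ge0$, with weights at most $K\theta^k$. For $s=t-1-k\ge0$, the optimality of $y_j^s$ gives

$$p_j^{\rm T}(y_j^s-x_j^*)\le[p_j-\nabla_jf(z^{j,s})]^{\rm T}(y_j^s-x_j^*)\le K\eta_kr_s.$$

The points with $s<0$ contribute at most $K\theta^t$. We conclude that

$$E_t\le K\theta^t+K\sum_{k<t}\theta^k(\varepsilon_{t-1}+\dots+\varepsilon_{t-1-k})\,r_{t-1-k}. \tag{7}$$

Since $\{r_s\}$ is bounded, interchanging the sums yields

$$E_t\le K\theta^t+K\sum_{k<t}\theta^k\varepsilon_{t-1-k}. \tag{8}$$

Hence $E_t\to0$, and $f(\bar x^t)\to f^*$. If $\Omega=\{x^*\}$, then $\bar x^t\to x^*$, and (5) and (2) give $u^t\to x^*$ and $x^t\to x^*$. ■

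### 2.4. Convergence rates

THEOREM 3 (Sublinear and linear convergence) *In Theorem 2, let the gradients $\nabla f_S$ be locally Lipschitz continuous. Then $f(\bar x^t)-f^*=O(1/t)$. If, in addition, the terms are strongly convex, then $\{x^t\}$ converges R-linearly.*

**Proof:** A small fixed $\tau$ in (6) now gives $\|g\|^2\le KD_S(a,b)$ on bounded sets. The chains above yield

$$\varepsilon_t^2\le K(\Delta_t+\Delta_{t+1}), \tag{9}$$

so that $\sum_{s\ge T}\varepsilon_s^2\le KE_T$. Square (8), apply the Cauchy–Schwarz inequality, and sum over $2T<t\le4T$. The terms with $t-1-k<T$ contribute at most $K\theta^T$. Since $E_t$ is nonincreasing,

$$T E_{4T}^2\le K(E_T+\theta^T).$$

The numbers $b_n=4^nE_{4^n}$ thus satisfy $b_{n+1}^2\le K(b_n+1)$, and are bounded. This proves the first claim.

By Lemma 2.a,

$$E_{s+1}=\sum_SM^S_{s+1}(D_S(\cdot,x^*))+\nabla f(x^*)^{\rm T}(\bar x^{s+1}-x^*),$$

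and all the terms are nonnegative. Strong convexity therefore gives $r_s^2\le KE_{s+1}$. From (7), for any $\gamma>0$,

$$E_t\le K\theta^t+\gamma\sum_{k<t}\theta^kE_{t-k}+K_\gamma\sum_{k<t}(k+1)\theta^k\sum_{l\le k}\varepsilon_{t-1-l}^2 .$$

Let $1<\nu\le\theta^{-1/2}$, $\gamma=(1-\theta^{1/2})/2$ and $A_T=\sum_{t=1}^T\nu^tE_t$. Multiply by $\nu^t$, sum over $t\le T$, and use (9) and summation by parts. This gives

$$A_T\le K+K\sum_{s=0}^T\nu^s\Delta_s\le K+K(\nu-1)A_T,$$

with $K$ independent of $\nu$ and $T$. For $\nu$ close to one, $\{A_T\}$ is therefore bounded. Hence $\bar x^t\to x^*$ R-linearly, and (5) and (2) transfer this to $\{x^t\}$. ■

### 2.5. The undamped pairwise case

THEOREM 4 (Convergence under unit steps) *Let $\omega=2$ and all $\ell_i=1$, and let the terms be strongly convex. Then $\{x^t\}$ converges to the solution $x^*$ of* [PSP].

**Proof:** The function

$$F(a,b)=\sum_{S=\{i,j\}\in\mathcal S}[f_S(a_i,b_j)+f_S(b_i,a_j)]$$

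is symmetric and strongly convex, and $F(x,x)=2f(x)$. Its unique minimizer on $X\times X$ is therefore $(x^*,x^*)$. Since $x^{t+1}$ minimizes $F(\cdot,x^t)$ over $X$, there is a $\mu>0$ with

$$F(x^{t+1},x^t)\le F(x^t,x^{t-1})-\mu\|x^{t+1}-x^{t-1}\|^2,\qquad t\ge1.$$

Hence $\{x^t\}$ is bounded and $x^{t+1}-x^{t-1}\to0$. Each accumulation point of $\{(x^{t+1},x^t)\}$ then minimizes $F$ in each argument separately. As $F$ is convex and differentiable, this point is $(x^*,x^*)$. ■

**Remark.** Strong convexity of $f$ alone does not suffice here. For $f=(x_1+x_2)^2+(x_2+x_3)^2+(x_3+x_1)^2$, the iterates may alternate between $\pm(1,1,1)$.

## 3. Cycling under inadmissible step lengths

We call a function *regular* if it is strongly convex and in $C^\infty$, with a Lipschitz continuous gradient.

### 3.1. Construction of one term

The first lemma is a standard interpolation result.

LEMMA 3 (Interpolation) *Let finitely many triples $(z_e,F_e,p_e)$ satisfy $F_g>F_e+p_e^{\rm T}(z_g-z_e)$ whenever $g\ne e$. Then some regular function has gradient $p_e$ at $z_e$ for every $e$.*

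**Proof:** For small $\epsilon>0$, the function $\max_e\{F_e+p_e^{\rm T}(x-z_e)+\epsilon\|x-z_e\|^2\}$ coincides with its $e$th piece near $z_e$. It is the sum of $\epsilon\|x\|^2$ and a convex polyhedral function. Convolve it with a smooth, even probability density of sufficiently small support. ■

Let $N\ge2$, and let $e_t$ be the unit vectors of $\Re^N$, indexed modulo $N$. We identify $N$-periodic sequences with vectors in $\Re^N$. The orbit to be realized is

$$x_j^t=e_t,\qquad y_j^t=e_t+(e_{t+1}-e_t)/\ell_j. \tag{10}$$

It satisfies the update rule of Table 1, and it determines the trial points.

LEMMA 4 (A term adapted to the orbit) *Let $i\in S$, and let $q$ be $N$-periodic. Put*

$$\delta_t=(q_{t+1}-q_t)/\ell_i,\qquad R_t=-\delta_{t+1}-(\sigma_S-1)\delta_t.$$

*Suppose that an $N$-periodic sequence $\xi$, zero at the multiples of $N$ and positive elsewhere, satisfies*

$$\xi_{t+1}>(1-\lambda_{iS})\xi_t+R_t\qquad\text{for all }t. \tag{11}$$

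*Then there is a regular $f_S$ such that, for all $t$,*

$$\nabla_if_S(z^{i,t})=\sum_{s=0}^{N-1}q_se_{t+s},\qquad\nabla_jf_S(z^{j,t})=0\quad(j\in S\setminus\{i\}).$$

**Proof:** We apply Lemma 3 to the trial points, restricted to $S$. We assign the value $0$ to the points $z^{i,t}$ and a value $-\eta<0$ to the others. It suffices to choose the gradients at time $0$, since a cyclic shift of the coordinates gives the rest.

At $z^{i,0}$, put $W=-q-\delta-\xi$, and choose $p_i=q$ and $p_j=(\ell_j/\lambda_{iS})W$ for $j\ne i$. Then $p^{\rm T}x^t=-\delta_t-\xi_t$, and

$$p^{\rm T}z^{i,t}=-\xi_t,$$

$$\lambda_{iS}\,p^{\rm T}z^{j,t}=\lambda_{iS}\,p^{\rm T}x^t+W_{t+1}-W_t=R_t+(1-\lambda_{iS})\xi_t-\xi_{t+1}<0\qquad(j\ne i).$$

Thus $p$ takes the value zero at $z^{i,0}$ and negative values at all other trial points. The inequalities of Lemma 3 at $z^{i,0}$ hold for small $\eta$, which we now fix.

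At $z^{j,0}$, $j\ne i$, choose $p_j=0$, $p_i=e_0$, and $p_l=\epsilon e_0$ for the remaining $l\in S$, where $0<\epsilon<\min_l\ell_l$. Then $p^{\rm T}z^{j,0}\ge1$, and $p^{\rm T}z^{j,t}=0$ for $t\not\equiv0$. For $l\ne i,j$,

$$p^{\rm T}z^{l,0}=p^{\rm T}z^{j,0}-\epsilon/\ell_l,\qquad p^{\rm T}z^{l,t}\le\epsilon/\ell_l<1\quad(t\not\equiv0).$$

So $p$ strictly separates $z^{j,0}$ from the other points of value $-\eta$. After multiplying $p$ by a small positive number, we also have $p^{\rm T}(z^{i,t}-z^{j,0})<\eta$ for all $t$. All the inequalities of Lemma 3 now hold. ■

LEMMA 5 (Solvability of (11)) *Let $r=1-\lambda_{iS}\ge0$. A sequence $\xi$ as in Lemma 4 exists if*

$$\sum_{k=1}^nr^{k-1}R_{-k}<0,\qquad n=1,\dots,N. \tag{12}$$

**Proof:** Put $\xi_{-N}=0$ and $\xi_{t+1}=\epsilon+\max\{0,r\xi_t+R_t\}$ for $-N\le t\le-2$. When $\epsilon=0$, unrolling the recursion shows that $r\xi_{-1}+R_{-1}$ is the largest of the sums in (12). It therefore remains negative for small $\epsilon>0$. The periodic extension of $\xi$ then satisfies (11). ■

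### 3.2. The periodic orbit

THEOREM 5 (Cycling) *If the step lengths are not admissible, there is an unconstrained problem* [PSP] *with regular terms on which the algorithm has a nonconstant periodic orbit. If* (A1) *fails, the components may be taken to be scalar and the period to be two.*

**Proof:** Suppose first that $\lambda_{iS}>1$. Take $N=2$, $q=0$ and $(\xi_0,\xi_1)=(0,1)$. Then (11) holds, and Lemma 4 gives a regular $f_S$ with $\nabla_jf_S(z^{j,t})=0$ for all $j\in S$ and all $t$. Let $U=S$ and $\tilde f=f_S$.

Suppose next that (A1) holds, but that $\lambda_{iS}>\lambda_{iT}$ and $\ell_i+\lambda_{iS}+\lambda_{iT}>2$. We can then choose $c\in(0,1)$ with

$$\max\{\sigma_T-1,\ 1-\lambda_{iT}\}<c<\sigma_S-1.$$

Define $q_t=\ell_i(-c)^t/(1+c)$ for $2-N\le t\le1$, and extend it periodically. Then $\delta_t=-(-c)^t$ for $2-N\le t\le0$, and $|\delta_t|\le2c^{-N}$ for all $t$.

We use $q$ for the term $S$ and $-q$ for the term $T$. In both cases,

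$$R_{-k}=\kappa(-c)^{-k},\qquad1\le k\le N-2,$$

where $\kappa=\sigma_S-1-c>0$ for $S$ and $\kappa=c-(\sigma_T-1)>0$ for $T$. In both cases, also, $|R_t|\le4c^{-N}$ for all $t$, and the number $r$ of Lemma 5 satisfies $0\le r<c$. For $n\le N-2$, the sum in (12) equals

$$-\frac\kappa c\sum_{k=0}^{n-1}\Big(-\frac rc\Big)^k\le-\frac\kappa c\Big(1-\frac rc\Big).$$

The two remaining terms add at most $8r^{N-2}c^{-N}$, which tends to zero as $N\to\infty$. For large $N$, Lemmas 5 and 4 therefore give regular terms $f_S$ and $f_T$. Their partial gradients with respect to $x_i$ cancel at $z^{i,t}$. For $j\ne i$, their partial gradients with respect to $x_j$ vanish at $z^{j,t}$. Let $U=S\cup T$ and $\tilde f=f_S+f_T$.

In either case, let $f=\tilde f+\sum_{j\notin U}\|x_j\|^2$. Use (10) for $j\in U$, and put $x_j^t=y_j^t=0$ otherwise. Then $\nabla_jf(z^{j,t})=0$ for all $j$ and $t$. Hence $y_j^t$ is the unique solution of its subproblem, and the algorithm follows the orbit.

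To make every term of the pattern regular, withdraw a small multiple of each $\|x_j\|^2$ from a summand that is strongly convex in $x_j$, and share it among all members of $\mathcal S$ containing $j$. This leaves $f$ unchanged. Finally, when $N=2$, the points (10) lie on one line, to which each component in $U$ may be restricted. ■

## 4. Qualitative analysis

COROLLARY 1 (The shape of the admissible set)

(a) *A common step length $\ell$ is admissible if and only if $\ell\le1/(\omega-1)$.*

(b) *Any step lengths with $\ell_i\le1/(\omega_i-\frac12)$ are admissible.*

(c) *Admissible step lengths remain admissible under all reductions if and only if $\ell_i+\lambda_{iS}+\lambda_{iT}\le2$ whenever $S\ne T$ and $i\in S\cap T$.*

(d) *If $\omega=2$, admissibility means that for any two neighbours $j,l$ of a component $i$, either $\ell_j=\ell_l$ or $\ell_i+\ell_j+\ell_l\le2$.*

**Proof:** (a) The bound is (A1). Under it, $\lambda_{iS}>\lambda_{iT}$ implies $|T|<\omega$. Hence $\sigma_T\le1$, and (A2) follows.

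(b) For $j\in S$ we have $\ell_j\le1/(|S|-\frac12)$. Thus $\lambda_{iS}+\ell_i/2\le1$, which gives both conditions.

(c) The stated inequalities and (A1) are preserved by reductions. If one of the inequalities fails, then $\lambda_{iS}=\lambda_{iT}$, so $S\setminus T$ is nonempty. A small reduction of a step length in $S\setminus T$ then violates (A2).

(d) This restates Definition 1. ■

The smallest instance of (d) is the pattern $\{\{1,2\},\{2,3\}\}$. With strongly convex terms, the step lengths $(1,1,1)$ always give convergence, whereas $(1,1,\ell_3)$ can cycle for every $\ell_3\in(0,1)$. For $\ell_3=\frac12$, period four suffices. Take $i=2$ and $(\delta_0,\delta_{-1},\delta_{-2},\delta_{-3})=(-5,6,-5,4)$. The sums in (12) are all $-1$ for the first term. For the second term, with the sign of $\delta$ reversed, they are $-2,-\frac14,-1,-\frac{13}{16}$.

This cannot happen for unconstrained quadratic problems with a positive definite Hessian $H$. There, convergence is equivalent to $H\prec2\,\mathrm{diag}(H_{ii}/\ell_i)$, which reductions preserve. By the Cauchy–Schwarz inequality applied to each term, it holds whenever all $\sigma_S<2$.

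The gain over (1) depends on solving the subproblems exactly, as the next result shows. It also shows that the averaging in Theorem 2 cannot be omitted.

PROPOSITION 1 (The role of the classical condition) *Suppose that $\sigma_S>1$ for some $S$.*

(a) *There is a problem with convex terms and a nonempty, bounded solution set on which, for some choice of exact subproblem solutions, $f(x^t)$ is constant and greater than $f^*$.*

(b) *For each $\beta<1$, there is a problem with strongly convex terms on which the algorithm cycles, with inexact solutions $y_i^t$ that achieve at least the fraction $\beta$ of the attainable decrease in every subproblem.*

**Proof:** Use scalar unconstrained components, with $x_j^t=(-1)^t$ and $y_j^t=(-1)^t(1-2/\ell_j)$ for $j\in S$, and zero elsewhere. Let $Z$ be the convex hull of the points $z_S^{j,t}$, $j\in S$. On $Z$,

$$\Big|\sum_{j\in S}\ell_jx_j\Big|\le|\sigma_S-2|<\sigma_S,$$

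so $x_S^t\notin Z$. Put

$$f(x)=\mathrm{dist}(x_S,Z)^2+\epsilon\|x_S\|^2+\sum_{j\notin S}x_j^2.$$

For $\epsilon=0$, the points $z^{j,t}$, $j\in S$, minimize $f$, which proves (a). For small $\epsilon>0$, their values are $O(\epsilon)$, while $f\ge0$ and $f(x^t)$ stays bounded away from zero. Redistributing the squares as in Theorem 5 proves (b). ■

For a pattern in which two different sets of size $\omega$ intersect, the results are summarized by the chain

$$\frac1\omega<\frac1{\omega-\frac12}<\frac1{\omega-1}\le\frac2\omega .$$

The first number is the largest common step length for which any decrease in the subproblems gives a decrease in $f$. The second is the largest bound below which the processors may choose their fixed step lengths independently. The third is the largest step length that is safe when they all use it. Common step lengths below the fourth are safe for unconstrained, strictly convex quadratic problems.

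## 5. Concluding remarks

For the Jacobi algorithm with exact subproblems and fixed step lengths, (A1) and (A2) describe exactly what the coupling pattern guarantees. Each processor can check them from the step lengths of its partners. The rule $\ell_i=1/(\omega_i-\frac12)$ satisfies them without any agreement between the processors.

The characterization is uniform in the dimensions of the components. Violations of (A1) are detected by scalar components, but our construction for (A2) uses a dimension that depends on the step lengths. For prescribed dimensions the safe set may be larger, and we have not determined it. The proof of Lemma 1 also relies on the step lengths being constant in time, and we make no claim about varying step lengths or communication delays.
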